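# A TRANSITIONAL METHOD FOR THE EIGENVALUE PROBLEM AT NEARLY THE BIT COST OF MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration is transitional if it eventually accelerates like Newton's method, so that $b$ correct bits take about $\log b$ steps. Chu and Liao studied this property near nondegenerate minima of gradient flows, and asked whether long steps could speed up eigenvalue computation by the Toda flow. This paper shows that, for the eigenvalue problem, a step count polylogarithmic in $b$ needs neither a good starting point nor nondegeneracy. A randomized algorithm computes a Schur form and a diagonalization of any complex $n\times n$ matrix of norm at most one, with backward error $2^{-b}$, in $n^\omega b\,(\log nb)^{O(1)}$ bit operations. Here $\omega\ge2$ is any exponent for which $b$-bit integer matrices can be multiplied at that cost. Conversely, multiplication reduces to diagonalization. The main ingredient is a long step that locates a large cluster of eigenvalues from an approximate null vector of a random block Krylov matrix. As a consequence, the Toda trajectory of a nearby, generally dense, matrix can be evaluated at any nonnegative $b$-bit time at the same cost.

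**AMS subject classifications.** 15A18, 37J35, 65F15, 65Y20, 68Q25

**Key words.** eigenvalue problem, Toda flow, transitional methods, bit complexity, spectral divide and conquer, block Krylov matrices

## 1. Introduction

Given $A\in\mathbb C^{n\times n}$, write $e^{tA}=Q(t)R(t)$, where $Q(t)$ is unitary and $R(t)$ is upper triangular with positive diagonal. The matrix $X(t)=Q(t)^*AQ(t)$ solves the Toda equation

$$\frac{dX}{dt}=[X,\Pi_0(X)],\qquad X(0)=A.\tag{1.1}$$

Here $\Pi_0(X)=X^--(X^-)^*+\imath\operatorname{Im}\operatorname{diag}X$, and $X^-$ is the strictly lower triangular part of $X$. This flow interpolates the QR algorithm for $e^A$ [8, 22]. On Jacobi matrices it is a gradient flow [6] whose limit displays the eigenvalues.

Chu and Liao [9] single out two virtues of a method that seeks the limit of a flow. It should be contractive, so that errors are corrected, and transitional, so that it ends with the speed of Newton's method. In their Example 2, and again in their conclusion, they propose the tridiagonal Toda flow as a target for such methods. Their convergence analysis assumes a nondegenerate equilibrium and a starting point near it.

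We take up the question behind that proposal. *Can the eigenvalue problem be solved with a Newton-like number of steps for all matrices, using numbers not much longer than the answer?*

### 1.1. Examples of slow transition

Three examples show what has to be overcome. They serve only as motivation.

**Example 1.** The flow (1.1) needs time of order $1/g$ to separate two real eigenvalues at distance $g$. A scheme that doubles the elapsed time at each step therefore takes about $\log_2(1/g)$ steps. Since $g$ may be comparable to the tolerance $2^{-b}$, this count is linear in $b$. The natural remedy is to shift the origin to the cluster and rescale.

**Example 2.** Suppose that $q=n/200$ eigenvalues are placed at $z_*+2^{-jb/q}$, $j=0,\dots,q-1$, and all others are at $z_*$. No circle divides the spectrum evenly, and we would like to find $z_*$ quickly. The mean of the eigenvalues in a disc is easy to compute, but it is displaced by the farthest outlier in that disc. When $b/q\gg\log n$, recentering at the mean removes about one outlier at a time. This takes on the order of $n$ rounds.

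**Example 3.** For a Hermitian matrix, interlacing resolves Example 2: every compression to more than $q$ dimensions has $z_*$ as an eigenvalue. Nonnormal matrices have no such property. If $N$ is a nilpotent Jordan block, then $z_*I+N$ has no outliers at all, yet its Rayleigh quotients fill a disc of radius at least $1/2$. The cluster shows itself only in high powers of the shifted matrix.

### 1.2. Goals in eigenvalue algorithms

The notation $\widetilde O$ suppresses a fixed power of $\log(nb)$. Fix $\omega\ge2$ such that two $n\times n$ matrices of $b$-bit integers can be multiplied in $\widetilde O(n^\omega b)$ bit operations. One may take $\omega=3$, or $\omega=2.372$ [1]. Earlier work on reaching accuracy $2^{-b}$, with $b\ge\log n$, has pursued two goals.

*Keeping the numbers short.* Spectral divide and conquer [3, 5, 11] reduces the problem to matrix products. Banks, Garza-Vargas, Kulkarni, and Srivastava [4] combined it with a Gaussian perturbation of the input. They diagonalize an arbitrary matrix with the equivalent of $O(b^2)$ products at $O(b^4\log n)$ bits, for a bit cost of $\widetilde O(n^\omega b^6)$.

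For Hermitian matrices, Shah [19] lowered the precision to $O(b)$ bits, with a number of products that is still at least linear in $b$. Sobczyk [20] obtained $O(n^\omega\log n+n^2b^{O(1)})$ exact real operations in that case. For general matrices, Colbrook [10] computes a Schur form with $O(b)$ bits and $n^3b^{O(1)}$ operations, as requested in [2, Problem 3.3].

*Keeping the steps few.* The roots of a polynomial can be found with a number of operations logarithmic in $b$, even when they are clustered [15, 16, 18]. Pan and Chen [17] deduce an $O(n^3+n\log^2n\log b)$ bound for the eigenvalue problem in exact arithmetic. However, the coefficients of the characteristic polynomial have about $nb$ bits.

The block Krylov method of Kaltofen and Villard [13] computes that polynomial in $(n^{2.70}b)^{1+o(1)}$ bit operations. Dey, Kannan, Ryder, and Srivastava [12] solve the harder problem of approximating the Jordan form of an $a$-bit integer matrix, at cost $\widetilde O(n^{\omega+3}a+n^4a^2+n^\omega b)$.

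We meet both goals together. Theorem 4.1 gives a randomized algorithm that, for every complex $A$ with $\|A\|\le1$, computes a diagonalization and a Schur form with backward error $2^{-b}$ in

$$\widetilde O(n^\omega b)\quad\text{bit operations.}$$

To our knowledge this bound is new even for Hermitian matrices. By Theorem 4.3, a smaller exponent for diagonalization would give the same exponent for matrix multiplication.

The Gaussian perturbation and the recursive splitting are taken from [4, 11]. The plan of accelerating a subdivision search until it finds a balanced circle comes from polynomial root finding [15, 16, 18]. What is new is a way to accelerate that search for a nonnormal matrix at cost nearly linear in $b$.

Section 2 sets up a contractive iteration that counts the eigenvalues in a disc. Section 3 constructs the long steps. Section 4 assembles the algorithm and returns to the Toda flow. Two lemmas of a standard kind are proved in the appendix.

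## 2. Contractivity

Throughout, $n\ge2$ and $b\ge10+\log_2n$. Raising $b$ to this size does not affect an $\widetilde O$ bound. Put

$$\delta=2^{-b},\qquad\kappa=2^{20b},\qquad\ell=\log_2(nb).$$

Norms are Euclidean or spectral, and $\mathbb D(z,r)$ is a closed disc. A *Gaussian* matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$. Each entry falls in a given disc of radius $t$ with probability at most $t^2$. Hence, for a fixed $Z$ and a Gaussian $G$ of order $m$,

$$\Pr\{\sigma_{\min}(Z+\gamma G)\le t\}\le(mt/\gamma)^2,\tag{2.1}$$

because the event forces some column to lie within $\sqrt m\,t$ of the span of the others. By Markov's inequality, a Gaussian matrix with at most $m$ rows and columns has norm at most $\kappa$ except with probability $m^2/\kappa^2$.

### 2.1. Bounded computations and regular matrices

Call a computation *bounded* if it is arranged in layers of matrix sums, products, and inverses whose exact operands and results have norm $\kappa^{O(1)}$. We also allow square roots of numbers between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

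Each such operation is $\kappa^{O(1)}$-Lipschitz in a neighborhood of radius $\kappa^{-O(1)}$ of its exact operands. Consequently, a bounded computation with $O(\ell^2)$ layers can be carried out to accuracy $\kappa^{-C}$, for any fixed $C$, by keeping

$$s=O(b\ell^2)=\widetilde O(b)\tag{2.2}$$

bits of the data and of each intermediate result. Elementary functions can be evaluated to this precision in $\widetilde O(b)$ bit operations [7]. The same is true of Gaussian samples, by the Box–Muller formula, outside an event of total probability $1/\kappa$.

**LEMMA 2.1.** *Let $m\le n$.*

(a) *A matrix of order $m$ with $O(s)$-bit entries, whose norm and inverse norm are at most $2^s$, can be inverted to within $2^{-s}$ in $\widetilde O(m^\omega s)$ bit operations.*

(b) *Suppose that a matrix of order $m$ and the inverses of all its leading principal blocks have norm $\kappa^{O(1)}$. Then its LU factors and their inverses are given by a bounded computation with $O(\log m)$ layers and cost $\widetilde O(m^\omega b)$. The same holds for the orthonormal QR factor of a matrix with $m$ rows, full column rank, and singular values between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.*

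Call a matrix $M$ of order $m\le n$ *regular* if $\|M\|\le2$, its eigenvalues $\lambda_1,\dots,\lambda_m$ are at mutual distance at least $1/\kappa$, and its rank-one spectral projectors satisfy $\|E_i\|\le\kappa$. For any function $g$ on its spectrum,

$$\|g(M)\|=\Big\|\sum_ig(\lambda_i)E_i\Big\|\le m\kappa\max_i|g(\lambda_i)|.\tag{2.3}$$

The restriction of a regular matrix to an invariant subspace, written in an orthonormal basis, is again regular. The next lemma is a crude form of the regularization theorem of [4].

**LEMMA 2.2.** *If $\|A\|\le1$ and $G$ is Gaussian, then with probability at least $0.99$ the matrix $Y=A+\delta^2G$ is regular and $\|Y-A\|\le\delta/32$.*

### 2.2. A contractive iteration and short steps

Fix a regular $M$ of order $m\ge2$. Let $J$ be a power of two with $\log J=O(\ell)$, to be chosen in Section 4.

A *test at* $(z,r)$ draws $r'$ uniformly from $\{r(1+j/J):0\le j<J\}$. It then computes the spectral projector $P$ of $M$ for $\mathbb D(z,r')$, whose trace counts the eigenvalues in that disc. With $W=(M-zI)/r'$, we use the classical iteration [3, 5]

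$$P_0=(I+W)^{-1},\qquad P_{j+1}=P_j^2\big(P_j^2+(I-P_j)^2\big)^{-1}.\tag{2.4}$$

By induction, $P_j=(I+W^{2^j})^{-1}$. The power $W^{2^j}$ underlies $2^j$ steps of the QR algorithm with shift $z$, so each step of (2.4) doubles the elapsed time.

**LEMMA 2.3.** *Suppose that $|z|$, $r$, and $1/r$ are at most $\kappa^{O(1)}$. Except with probability $m/J$, the iteration (2.4) is a bounded computation and comes within $2^{-s}$ of $P$ in $O(\ell)$ steps.*

*Proof.* For each $i$, at most one choice of $r'$ is at distance less than $r/(2J)$ from $|\lambda_i-z|$. Exclude these choices and put $\alpha=1/(8J)$. Every eigenvalue $w$ of $W$ then satisfies $\min(|w|,|w|^{-1})\le1-\alpha$. For $u=w^{2^j}$ it follows that

$$\Big|\frac1{1+u}\Big|\le\frac1\alpha,\qquad\Big|\frac{(1+u)^2}{1+u^2}\Big|\le\frac2\alpha,\qquad\Big|\frac1{1+u}-\mathbf 1_{|w|<1}\Big|\le\frac{e^{-\alpha2^j}}\alpha.$$

By (2.3), the first two estimates bound all matrices in (2.4). The third gives the number of steps. □

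Call a disc *light* if it contains fewer than $m/100$ eigenvalues, *heavy* if it contains more than $99m/100$, and *balanced* otherwise. Our aim is a balanced disc, and the whole search stops as soon as any test produces one. In describing the search we may therefore suppose that every test reports light or heavy.

A *short step* from a heavy disc $\mathbb D(z,r)$ divides the circumscribed square into $64$ equal squares and tests at each of their centers with radius $r/4$. One square contains more than $0.99m/64>m/100$ eigenvalues, so its test is not light. We obtain a heavy disc of radius at most $r/2$, together with its projector.

Let $\rho$ be the least radius of a heavy disc. Such a disc contains two eigenvalues, so $\rho\ge1/(2\kappa)$. Define the *depth* of a heavy disc of radius $r$ to be $\log_2(r/\rho)\ge0$. The initial disc $\mathbb D(0,4)$ has depth at most $20b+3$. Short steps alone may therefore need on the order of $b$ tests.

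## 3. Krylov-based long steps

We now remove a fixed fraction of the depth in one step. Let $\mathbb D(z,r)$ be a heavy disc with projector $P$, and set

$$B=P(M-zI)/r=\sum_i\mu_iE_i.$$

Here $\mu_i=(\lambda_i-z)/r$ if $\lambda_i$ is in the disc, and $\mu_i=0$ otherwise. In either case $|\mu_i|\le1$.

Fix a heavy disc of radius $\rho$. The *core* $\mathcal C$ is the set of indices $i$ for which $\lambda_i$ lies in both discs. It is used only in the analysis. If the depth of $\mathbb D(z,r)$ is at least $\Delta$, then

$$|\mathcal C|>0.98m,\qquad|\mu_i-\mu_j|\le2^{1-\Delta}\quad(i,j\in\mathcal C).\tag{3.1}$$

For a Gaussian $m\times\beta$ matrix $G$, consider the block Krylov matrix

$$K=[G,BG,\dots,B^kG],$$

which has $d=(k+1)\beta$ columns. Associate with $\mathbf c=(\mathbf c_0,\dots,\mathbf c_k)\in\mathbb C^d$ the vector polynomial $\mathbf p_{\mathbf c}(x)=\sum_j\mathbf c_jx^j$. Then

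$$K\mathbf c=\sum_iE_iG\,\mathbf p_{\mathbf c}(\mu_i).\tag{3.2}$$

The two parameters answer the two obstructions of Section 1.1. The block size $\beta$ supplies enough unknowns to annihilate the outliers. The degree $k$ lets the smallness of the cluster outweigh the nonnormality. We shall keep $k\Delta=O(b)$, so that no long numbers arise.

**THEOREM 3.1.** *Let $\Delta$ be a power of two with $128\le\Delta\le20b+3$. In $\widetilde O(m^\omega b)$ bit operations one can compute a list of at most $m$ points of $\mathbb D(0,2)$, each with $O(b)$ bits, with the following property. If (3.1) holds then, except with probability $1/\kappa$, some point of the list is within $2^{-\Delta/16}$ of every $\mu_i$ with $i\in\mathcal C$.*

*Proof.* Put $h=\lceil320b/\Delta\rceil$, so that $\kappa\le2^{h\Delta/16}$ and $h\Delta=O(b)$. Choose the parameters as follows.

| Case | $k$ | $\beta$ | $\eta$ |
|---|---|---|---|
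| I: $h\le m/100$ | $2h-1$ | $\lfloor m/(50h)\rfloor+1$ | $2^{-h\Delta/2}$ |
| II: $h>m/100$ | $m$ | $1$ | $\kappa^{-3}2^{-m\Delta}$ |

In both cases $k\le m$ and $\kappa^{-O(1)}\le\eta\le\kappa^{-3}$. In Case I we also have $h\beta>m/50$ and $d\le0.06m$. We work on the event $\|G\|\le\kappa$, on which (2.3) gives $\|K\|\le\kappa^3\le1/\eta$.

*The computation.* Form $K$ by repeated doubling [14], which takes $O(\log m)$ products. Compute

$$F=\eta^2(K^*K+\eta^2I)^{-1}$$

to within $\eta^2$, rounding its entries to $O(b)$ bits. This is a bounded computation. Let $\mathbf c$ be one half of the longest column of the result. Let $p$ be the scalar component of $\mathbf p_{\mathbf c}$ whose coefficient vector has the largest norm, and denote that norm by $\|p\|$.

Approximate the roots of $p$ to within $2^{-\Delta/16-2}$ and list the approximations that lie in $\mathbb D(0,2)$. If $p$ is constant, the list is empty. Here we use Pan's theorem [16], after scaling the roots into the unit disc: all roots of a polynomial of degree at most $k$ with $O(b)$-bit coefficients can be approximated to $O(b)$ binary places in $\widetilde O(k^2b)$ bit operations. The total cost is as stated. From now on assume (3.1).

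*An approximate null vector exists.* We claim that

$$\min_{\|\mathbf a\|=1}\|K\mathbf a\|\le\eta.\tag{3.3}$$

In Case II this holds because $K$ has more columns than rows.

In Case I, the vector polynomials $\mathbf q$ of degree less than $h$ form a space of dimension $h\beta>m/50$. Since $E_i$ has rank one, the equations $E_iG\mathbf q(\mu_i)=0$ for $i\notin\mathcal C$ impose fewer than $m/50$ linear conditions. Take a nonzero solution, fix $j\in\mathcal C$, and define $\mathbf a$ by

$$\mathbf p_{\mathbf a}(x)=(x-\mu_j)^h\mathbf q(x),$$

scaled so that $\|\mathbf a\|=1$. On $|x|=2$ we have $\|\mathbf q(x)\|\le\|\mathbf p_{\mathbf a}(x)\|\le4^h$. By the maximum principle, $\|\mathbf q\|\le4^h$ on the unit disc too. Now (3.1) and (3.2) give

$$\|K\mathbf a\|\le m\kappa^2\,2^{(1-\Delta)h}4^h\le\kappa^32^{(3-\Delta)h}\le2^{-3h\Delta/4}\le\eta.$$

This proves (3.3).

By (3.3), $1/2\le\|F\|\le1$. Also $\|KF\|\le\eta/2$. Allowing for the error $\eta^2$, the computed vector satisfies

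$$\frac1{5\sqrt d}\le\|\mathbf c\|\le1,\qquad\|K\mathbf c\|\le\eta,\qquad\|p\|\ge\frac1{5\sqrt{d\beta}}\ge\frac1\kappa.\tag{3.4}$$

*Every approximate null vector detects the core.* We next show that, for some $i\in\mathcal C$,

$$|p(\mu_i)|\le2^{-3k\Delta/32}\|p\|.\tag{3.5}$$

In Case II, fix any $i\in\mathcal C$. Since $\|E_i\|\ge1$, we have $\|E_iG\|\ge1/\kappa$ except with probability $\kappa^{-2}$. From $E_iK\mathbf c=p(\mu_i)E_iG$ we get $|p(\mu_i)|\le\kappa^2\eta\le2^{-k\Delta}\|p\|$.

In Case I, the vector $\mathbf c$ depends on $G$, so we need an estimate that is uniform in $\mathbf c$. Pass to a Schur basis in which $B$ is upper triangular with diagonal $\mu_1,\dots,\mu_m$. The matrix $G$ is still Gaussian. Denote its rows by $\mathbf g_i$.

For a fixed $\mathbf a$, the $i$th coordinate of $K\mathbf a$ is $\mathbf g_i\mathbf p_{\mathbf a}(\mu_i)$ plus a function of $\mathbf g_{i+1},\dots,\mathbf g_m$. Exposing the rows from last to first gives

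$$\Pr\{\|K\mathbf a\|\le2\eta\}\le\prod_{i\in\mathcal C}\frac{4\eta^2}{\|\mathbf p_{\mathbf a}(\mu_i)\|^2}.\tag{3.6}$$

Take an $\eta^2$-net of the unit ball of $\mathbb C^d$ with at most $(3/\eta^2)^{2d}\le\eta^{-5d}$ points. Suppose that $\|\mathbf p_{\mathbf c}(\mu_i)\|>\sqrt\eta$ for all $i\in\mathcal C$. Then the net point $\mathbf a$ nearest to $\mathbf c$ satisfies

$$\|K\mathbf a\|\le2\eta,\qquad\|\mathbf p_{\mathbf a}(\mu_i)\|\ge\sqrt\eta/2\quad(i\in\mathcal C).$$

By (3.6), the probability that any net point has these two properties is at most

$$\eta^{-5d}(16\eta)^{|\mathcal C|}\le\eta^{-0.3m}\,\eta^{0.49m}\le\eta,$$

where we used $16\eta\le\sqrt\eta$ and $m\ge100$. Outside this event, some $i\in\mathcal C$ has

$$|p(\mu_i)|\le2^{-h\Delta/4}\le\kappa2^{-h\Delta/4}\|p\|\le2^{-3h\Delta/16}\|p\|.$$

Since $k<2h$, this proves (3.5).

*A small value forces a nearby root.* Suppose that all roots of $p$ were at distance at least $\varrho=2^{-\Delta/16-2}$ from this $\mu_i$. For a root $\zeta$ and $|x|=1$ we would have $|x-\zeta|\le(3/\varrho)|\mu_i-\zeta|$. Hence

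$$\|p\|\le\max_{|x|=1}|p(x)|\le(3/\varrho)^k|p(\mu_i)|\le\big(12\cdot2^{-\Delta/32}\big)^k\|p\|<\|p\|,$$

which is impossible. So a listed point lies within $2\varrho$ of $\mu_i$. By (3.1), it lies within $4\varrho$ of the whole core. The excluded events have total probability at most $m^2/\kappa^2+\kappa^{-2}\le1/\kappa$. □

Testing every point of the list would be too expensive. The right one can be found by halving the list. In the next lemma the points have been mapped back to the plane of the $\lambda_i$ by $\zeta\mapsto z+r\zeta$.

**LEMMA 3.2.** *Given a list $\mathcal Z$ of at most $m$ points and $\varepsilon>0$, a procedure using $O(\log m)$ tests either finds a balanced disc, returns a heavy disc of radius at most $16\varepsilon$, or gives up. If its tests are correct and some $\zeta_*\in\mathcal Z$ is within $\varepsilon$ of every $\lambda_i$ with $i\in\mathcal C$, it does not give up.*

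*Proof.* Repeat the following round, and give up if the list becomes empty. Let $\tau$ be the least number of the form $2^j\varepsilon$, $j\ge0$, for which some $\mathbb D(\zeta,\tau)$ with $\zeta\in\mathcal Z$ contains more than half of $\mathcal Z$. Test at $(\zeta,2\tau)$.

1. If the result is light, delete the points in $\mathbb D(\zeta,\tau)$. The point $\zeta_*$ is not among them, since otherwise the tested disc would contain the core.
2. If the result is heavy and $\tau\le4\varepsilon$, return the tested disc.
3. If the result is heavy and $\tau\ge8\varepsilon$, take five short steps. They give a heavy disc of radius at most $\tau/8$, with center $z'$, say. Keep only the points in $\mathbb D(z',\tau/4)$.

In the third case the new heavy disc contains a core eigenvalue, so $|\zeta_*-z'|\le\tau/8+\varepsilon\le\tau/4$ and $\zeta_*$ is kept. The kept points are at mutual distance at most $\tau/2$. By the minimality of $\tau$, they form at most half of the list.

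Thus every round that does not end the procedure halves the list and retains $\zeta_*$. □

A *long step with parameter* $\Delta$ consists of Theorem 3.1 followed by Lemma 3.2 with $\varepsilon=2^{-\Delta/16}r$. If a heavy disc is returned, it replaces the current one. Its radius is at most

$$2^{4-\Delta/16}r\le2^{-\Delta/32}r.$$

If the procedure gives up, the current disc is kept. A long step therefore never increases the depth. If the depth is at least $\Delta$, the step lowers it by at least $\Delta/32$.

**THEOREM 3.3.** *For a regular matrix of order $m\ge2$, a balanced disc and its projector can be found with $O(\log b)$ long steps and $O(\ell^2)$ tests, in $\widetilde O(m^\omega b)$ bit operations. The failure probability is $O(m\ell^2/J+\ell/\kappa)$.*

*Proof.* Start from $\mathbb D(0,4)$ with $P=I$. Let $\Delta$ run downward through the powers of two in $[128,20b+3]$, and take $32$ long steps for each value.

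Initially the depth is at most $2\Delta$. If this holds at the start of a stage, the depth is at most $\Delta$ at its end. After the last stage the depth is at most $128$. We finish with short steps. Each lowers the depth by at least one, and depths are nonnegative. Hence one of the next $129$ short steps meets a balanced disc.

Every heavy disc meets $\mathbb D(0,2)$ and has radius at least $1/(2\kappa)$. It follows that all tested centers are $O(1)$, and all tested radii lie between $\kappa^{-O(1)}$ and $O(1)$. So Lemma 2.3 applies.

Centers and radii are dyadic numbers with $\widetilde O(b)$ bits. Thus the distance comparisons in Lemma 3.2 cost $\widetilde O(m^2b)$, and each test costs $\widetilde O(m^\omega b)$. Every test and every Krylov matrix uses fresh randomness, so the failure bounds hold conditionally on the past and can be added. □

The search uses $O(\log^3(nb))$ matrix products and inversions. This is the transitional behavior we were seeking: the number of steps is polynomial in $\log n$ and $\log\log(1/\delta)$.

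## 4. Bit complexity

### 4.1. The eigenvalue problem

The entries of $A$ are given in binary, and only $\widetilde O(b)$ places of each are read.

**THEOREM 4.1.** *Let $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, and let $b\ge10+\log_2n$. A randomized algorithm using $\widetilde O(n^\omega b)$ bit operations returns matrices $V$ and $Q$, a diagonal $\Lambda$, and an upper triangular $T$ such that, with probability at least $0.95$,*

$$\|A-V\Lambda V^{-1}\|\le2^{-b},\qquad\|V\|,\ \|V^{-1}\|\le2^{O(b)},\tag{4.1}$$

$$\|A-QTQ^*\|\le2^{-b},\qquad\|Q^*Q-I\|\le2^{-b}.\tag{4.2}$$

*Proof.* We first describe the exact matrices that the algorithm approximates. Begin with the regular matrix $Y$ of Lemma 2.2.

Given a regular $M$ of order $m\ge2$, let $P_+$ be the projector from Theorem 3.3 and put $P_-=I-P_+$. Their ranks $m_\pm$ are at most $0.99m$. Draw Gaussian matrices $G_\pm$ of size $m\times m_\pm$, and let $Q_\pm$ be the orthonormal QR factors of $P_\pm G_\pm$.

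The nonzero singular values of a projector are at least one. By unitary invariance and (2.1), the singular values of $P_\pm G_\pm$ lie in $[\kappa^{-1},\kappa^3]$, except with probability $O(m^2/\kappa^2)$. So Lemma 2.1(b) applies.

The matrices $M_\pm=Q_\pm^*MQ_\pm$ are restrictions of $M$ to complementary invariant subspaces, and hence are regular. Recursively find matrices $V_\pm$ of unit eigenvectors for them, the case of order one being trivial. Then

$$[\,Q_+V_+,\ Q_-V_-\,]$$

is a matrix of unit eigenvectors for $M$.

At the top we obtain $Y=V_0\Lambda_0V_0^{-1}$. The columns of $V_0$ are unit vectors, so the rows of $V_0^{-1}$ have norms $\|E_i\|\le\kappa$. Let $Q_0$ be the unitary QR factor of $V_0$. Then $T_0=Q_0^*YQ_0$ is upper triangular. Since $\|Y-A\|\le\delta/32$, approximating $V_0,\Lambda_0,Q_0,T_0$ to within $\kappa^{-4}$, with the zero patterns of $\Lambda_0$ and $T_0$ preserved, gives (4.1) and (4.2).

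Next consider the precision. The search affects the later computation only through a dyadic center, a dyadic radius, and an integer rank, and these are treated as exact data. Given them, $M_\pm$ are obtained from $M$ by a bounded computation with $O(\ell)$ layers. The truncation error in Lemma 2.3 counts as one more rounding error.

The recursion has $O(\log n)$ levels, so the outputs are $O(\ell^2)$ layers from the input. Each projector and each matrix $F$ used in a search is $O(\ell)$ layers from its $M$. The precision (2.2) therefore gives every trace to within $1/4$, every $F$ to within $\eta^2$, and the outputs to within $\kappa^{-4}$.

The orders on one level sum to at most $n$, so each level costs $\widetilde O(n^\omega b)$. We abort the algorithm if it exceeds the resulting time bound.

Finally, fewer than $n$ blocks are split. Choose $J$ to be a sufficiently large power of two of order $n^2\ell^2$. Then all tests succeed except with probability $0.01$. Lemma 2.2 contributes another $0.01$, and the remaining exceptional events together contribute less than $0.01$. □

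No assumption is made on the gaps or the Jordan structure of $A$. The guarantee is one of backward error, so the computed eigenvalues are those of a nearby matrix. In the Hermitian case they are also close to the true ones.

**COROLLARY 4.2.** *If $A$ is also Hermitian, then $T$ in (4.2) can be taken real and diagonal, with entries within $2^{-b}$ of the eigenvalues of $A$ in a suitable order.*

*Proof.* In the preceding proof, $\|T_0-T_0^*\|=\|Y-Y^*\|\le\delta/16$. As $T_0$ is triangular, it is within $\sqrt n\,\delta/16$ of $\operatorname{Re}\operatorname{diag}T_0$ in the Frobenius norm. Run the algorithm with $2b$ in place of $b$ and apply Weyl's inequality. □

The next result shows that matrix multiplication is the right measure of cost.

**THEOREM 4.3.** *Two $n\times n$ matrices of $b$-bit integers can be multiplied with one diagonalization (4.1), of order $3n$ and accuracy $2^{-O(b)}$, and $\widetilde O(n^2b)$ further bit operations.*

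*Proof.* Scale the factors by $2^{-b}$ to obtain $H$ and $S$ with entries of modulus at most one. Write $\operatorname{diag}(1,\dots,3n)=D_1\oplus D_2\oplus D_3$, with blocks of order $n$, and put

$$Z=\begin{bmatrix}D_1&H&0\\0&D_2&S'\\0&0&D_3\end{bmatrix},\qquad S'_{jk}=(n+k-j)S_{jk}.$$

Consider the eigenvector for the eigenvalue $2n+k$ whose third block is $\mathbf e_k$. Its second block is $S\mathbf e_k$, and its first block has entries $(HS)_{ik}/(2n+k-i)$.

The matrix $Z$, its block unit triangular eigenvector matrix, and the inverse of the latter all have norm $n^{O(1)}$. So does the resolvent on the circles of radius $1/2$ about the eigenvalues. A perturbation of size $2^{-Cb}$ therefore changes the eigenvalues and these normalized eigenvectors by at most $n^{O(1)}2^{-Cb}$.

Diagonalize $Z$, scaled to norm at most one, with $C$ a large constant. The entries of $2^{2b}HS$ are then recovered by rounding. □

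### 4.2. Long steps of the Toda flow

We return to the question of step sizes. In the sense of backward error, an exponentially long step of (1.1) is as cheap as a diagonalization.

**COROLLARY 4.4.** *Let $A$ and $b$ be as in Theorem 4.1. With probability at least $0.9$, a computation of cost $\widetilde O(n^\omega b)$ determines a complex matrix $\widehat A$ with $\|\widehat A-A\|\le2^{-b}$ and the following property. For every dyadic $t\ge0$ with $O(b)$ bits, the solution of (1.1) starting from $\widehat A$ can be evaluated at time $t$, to within $2^{-b}$, in $\widetilde O(n^\omega b)$ bit operations.*

*Proof.* Apply Theorem 4.1 with $b+1$ in place of $b$, and order $\Lambda$ by nonincreasing real part. Put

$$W=V^{-1}+2^{-Cb}G,\qquad\widehat A=W^{-1}\Lambda W,$$

where $G$ is Gaussian and $C$ is a large constant. Except with probability $O(n^3/\kappa^2)$, we have $\|\widehat A-A\|\le2^{-b}$, and by (2.1) all leading blocks of $W$ have inverses of norm $\kappa^{O(1)}$.

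Factor $W=LU$ by Lemma 2.1(b). Then

$$e^{t\widehat A}=(W^{-1}L_t)(e^{t\Lambda}U),\qquad L_t=e^{t\Lambda}Le^{-t\Lambda}.$$

For $i>j$ we have $|e^{t(\lambda_i-\lambda_j)}|\le1$. The entries of $L_t^{\pm1}$ are therefore bounded in modulus by those of $L^{\pm1}$. Hence $W^{-1}L_t$ and its inverse have norm $\kappa^{O(1)}$, uniformly in $t\ge0$.

Forming $L_t$ takes $O(n^2)$ scalar exponentials, and Lemma 2.1(b) gives the unitary factor $Q'$ of $W^{-1}L_t$. The unitary factor of $e^{t\widehat A}$ is

$$Q(t)=Q'\operatorname{diag}\big(e^{\imath t\operatorname{Im}\lambda_j}U_{jj}/|U_{jj}|\big),$$

and $X(t)=Q(t)^*\widehat AQ(t)$. □

One matrix $\widehat A$ serves for all times, which may be as large as $2^b$. It need not be real, symmetric, or tridiagonal when $A$ is, and its trajectory need not stay close to that of $A$.

## 5. Conclusion

With randomization and in the sense of backward error, the dense eigenvalue problem can be solved within polylogarithmic factors of the bound $n^\omega b$ for one matrix product. Time doubling is efficient once a circle separates the spectrum with a reasonable relative gap. The long steps find such a circle in $O(\log b)$ rounds, however clustered or nonnormal the input may be.

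The constants have not been optimized, and no claim is made about practical performance. We leave open whether the same bound can be reached deterministically, and whether it can be reached with a working precision of only $O(b)$ bits.

## 6. Appendix

### 6.1. Proof of Lemma 2.1

The recursions below are standard [11, 21].

(a) Since $Z^{-1}=(Z^*Z)^{-1}Z^*$, we may assume that $Z$ is positive definite with spectrum in $[2^{-2s},2^{2s}]$. Put $u=2^{-Cs}$ for a large constant $C$. Invert the leading half of $Z$ recursively, form the Schur complement, round it to a Hermitian matrix, invert it recursively, and assemble an approximate inverse $R$.

Suppose that each recursive call inverts the matrix it receives to within $u$. Then the Schur complement and $R$ have errors $2^{O(s)}u$, with constants independent of $C$. The Newton step $R(2I-ZR)$ has error $2^{O(s)}u^2$, so after rounding the error is again at most $u$.

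Exact leading blocks and Schur complements have their spectra in the spectral interval of $Z$. That interval thus widens by only $2^{O(s)}u$ per level, which is negligible. The cost satisfies $c(m)\le2c(\lceil m/2\rceil)+\widetilde O(m^\omega s)$, which gives the claim.

(b) Let $Z=LU$ with $L$ unit lower triangular, and let $Z_j$ be the leading block of order $j$. Row $j$ of $L^{-1}$ is $(-Z_{j,1:j-1}Z_{j-1}^{-1},1,0,\dots,0)$. Column $j$ of $U^{-1}$ is $Z_j^{-1}\mathbf e_j$, padded with zeros. Together with $L=ZU^{-1}$ and $U=L^{-1}Z$, this bounds $L^{\pm1}$ and $U^{\pm1}$ by $\kappa^{O(1)}$.

Form the Schur complement of the leading half by (a), factor these two matrices independently, and recover the off-diagonal blocks by products and inverses. Every matrix factored in this recursion is a product of corresponding diagonal blocks of $L$ and $U$. The computation is therefore bounded, and it has $O(\log m)$ layers.

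For the QR factor, write $Z^*Z=LDL^*$ and take $ZL^{-*}D^{-1/2}$. □

### 6.2. Proof of Lemma 2.2

The argument adapts that of [4]. Put $\gamma=\delta^2$ and $g=\delta^{14}$, and recall that $n\delta\le2^{-10}$. Except with probability $2^{-10}$ we have $\|G\|_F\le32n$. This gives $\|Y-A\|\le\delta/32$ and $\|Y\|\le2$.

Fix $z$, and let $\sigma\le\sigma'$ be the two smallest singular values of $Y-zI$. If $\sigma'\le t$, there is an $n\times2$ isometry $S$ with $\|(Y-zI)S\|\le t$. By the Cauchy–Binet formula, some $2\times2$ submatrix of $S$ has inverse of norm at most $n$. The corresponding two columns of $Y-zI$ then lie within $nt$ of the span of the other $n-2$. This constrains four independent Gaussian coordinates, so

$$\Pr\{\sigma'\le t\}\le n^2(nt/\gamma)^8.$$

Cover $[-3,3]^2$ by a grid of spacing $g$, which has at most $49/g^2$ points. If two eigenvalues of $Y$ are within $g$ of each other, both are within $2g$ of a grid point $z$. Restricting $Y-zI$ to an associated two-dimensional invariant subspace shows that $\sigma\sigma'\le4g^2$. Thus $\sigma\le2g^{3/2}$ or $\sigma'\le2g^{1/2}$. By (2.1) and the last display, the probability that this happens at some grid point is at most

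$$49\big(4n^2g/\gamma^2+256n^{10}g^2/\gamma^8\big)\le\delta.$$

Now suppose that all gaps exceed $g$. Integrating the contour formula for $E_i$ over radii in $(0,g)$ gives

$$\max_i\|E_i\|\le\frac1{2\pi g}\int_{|z|\le3}\|(Y-zI)^{-1}\|\,d^2z.$$

By (2.1), the integrand has expectation at most $2n/\gamma$. The right side therefore has expectation at most $9n/(\gamma g)\le\delta^{-17}$, and it exceeds $\kappa=\delta^{-20}$ with probability at most $\delta^3$. The three exceptional probabilities sum to less than $0.01$. □
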